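# Adaptive detection of a nonnegative signal: a triple logarithm and exact asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ is observed in Gaussian white noise of level $\varepsilon$, and the hypothesis $f\equiv0$ is tested against smooth alternatives separated from zero in $L_r$-norm, $1<r<\infty$. For $r=2$, Spokoiny (1996) showed that not knowing the smoothness costs a log log-factor. We show that for nonnegative alternatives the cost falls to a log log log-factor, and no further. For $L_2$-smoothness and $L_2$-separation, the sign constraint leaves the minimax rate unchanged but replaces the adaptive factor $(\ln\ln\varepsilon^{-2})^{1/4}$ by $(\ln\ln\ln\varepsilon^{-2})^{1/4}$. More generally, we find the exact limit of the adaptive minimax error for Besov balls with $p,q\ge1$ and $p(2s+1)>\max(r,2)$. The indices $(s,1/p)$ vary in a compact set, and the range of adaptation contains an interval of values of $s$ or a polynomial range of radii. The limit is nondegenerate and is attained by one test. The sharp separation constant is the best constant in an interpolation inequality, which reduces to Nash's inequality for the class $\|f'\|_2\le M$ and $r=2$.

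*Key words and phrases.* Adaptive testing, signal detection, one-sided alternative, Besov classes, sharp constant, Nash's inequality.

## 1. Introduction

Consider the observation
$$dX(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le1,$$
and the problem of deciding whether the signal $f$ is present. If $f$ has smoothness $s$ in $L_2$, the smallest $L_2$-norm that guarantees detection is of order $\varepsilon^{4s/(4s+1)}$; see Ingster (1993) and Ermakov (1990). Lepski and Spokoiny (1999) found the rate when smoothness is measured in $L_p$, $p<2$.

Spokoiny (1996) studied the case of unknown smoothness. He constructed a test that attains these rates with $\varepsilon$ replaced by $\varepsilon(\ln\ln\varepsilon^{-2})^{1/4}$, and proved for $p\ge2$ that this factor is necessary. Ingster and Suslina (2003) give sharp versions for ellipsoids and many extensions. See also Baraud (2002) for nonasymptotic bounds and Ji and Nussbaum (2017) for adaptation to the radius alone.

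Here we ask how far the factor can be reduced when the sign of the signal is known, as it is for an excess over a known background. For $L_2$-smoothness the information $f\ge0$ does not improve the minimax rate. It does improve the adaptive rate: the optimal factor becomes
$$(\ln\ln\ln\varepsilon^{-2})^{1/4}.$$
We prove matching lower and upper bounds, including the constant and the limiting error probability, for $L_r$-separation and Besov classes with $p(2s+1)>\max(r,2)$.

For example, suppose that $f\ge0$ and $\|f'\|_2\le M$, where $M\in[1,\varepsilon^{-1}]$ is unknown. Against the alternatives
$$\|f\|_2\ge\Big(\frac{27}{16\pi^2}\Big)^{1/10}\big(u^2M\varepsilon^4\ln\ln\ln\varepsilon^{-2}\big)^{1/5},\tag{1.1}$$
the smallest worst-case error of the second kind of a level $\alpha$ test tends to $\Phi(\chi_\alpha-u)$. Here $\Phi$ is the standard normal distribution function and $\Phi(\chi_\alpha)=1-\alpha$.

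Sign constraints have been used in nonparametric testing in other ways. Juditsky and Nemirovski (2002) take positivity as the null hypothesis. Armstrong (2015) tests the value of a function at a point under a sign restriction on the null, and finds a log log price of adaptation.

Several of our ingredients have earlier sources. Sparse priors and second moment bounds are due to Ingster (1993, 1997), and sparse bumps are also least favourable in Lepski and Spokoiny (1999). Our counting statistics are block versions of the higher criticism of Donoho and Jin (2004). The passage to a scale-free extremal problem follows the idea of Donoho and Low (1992). Such problems give the sharp constants for sup-norm testing in Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001).

The closest precedent for the triple logarithm is Liu, Gao and Samworth (2021). In their sparse change point problem, a log log multiplicity enters inside the logarithm of a sparse detection rate. Related rates appear in Kotekal and Gao (2023), and a triple logarithm occurs in an example of Zheng and Wang (2026) on Gaussian blocks. In those problems sparsity is part of the model. Our alternatives are ordinary smoothness classes, and the sign constraint forces the hardest signals into the critical sparsity regime. To our knowledge, the price of adaptation for these classes has not been determined before.

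Section 2 states the problem and the results. Section 3 describes the test. Section 4 contains the proofs.

## 2. Main results

### 2.1. Model and one-sided alternatives

Let $\mathbf P_f$ be the law of $X$ for $f\in L_2[0,1]$, with $X(0)=0$. Fix an integer $m\ge1$ and a number $1<r<\infty$. For a function $f$ on an interval, put $\Delta_vf(x)=f(x+v)-f(x)$ and
$$\omega_m(f,t)_p=\sup_{0<v\le t}\|\Delta_v^mf\|_p,\qquad |f|_{s,p,q}=\big\|t^{-s}\omega_m(f,t)_p\big\|_{L_q((0,\infty),\,dt/t)}.\tag{2.1}$$
The $L_p$-norm is taken over those $x$ for which $x$ and $x+mv$ lie in the interval. We often write $|f|$ for this seminorm.

Throughout, $1\le p,q\le\infty$, and either $0<s<m$, or $s=m$ and $q=\infty$. In the first case (2.1) is the usual Besov seminorm. In the second case it equals $\|f^{(m)}\|_p$ when $p>1$. We also assume
$$p(2s+1)>\max(r,2).\tag{2.2}$$
For $r=2$ this says $s>1/p-1/2$, which is weaker than the condition $sp>1$ of Spokoiny (1996).

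For $\sigma=(s,p,q,M)$, the alternative is
$$\mathscr F^+_\sigma(\varrho)=\{f\in L_2\cap L_p:\ f\ge0,\ |f|_{s,p,q}\le M,\ \|f\|_r\ge\varrho\}.$$
The error probabilities of a test $\phi$ are
$$\alpha(\phi)=\mathbf P_0(\phi=1),\qquad \beta^+_\sigma(\phi,\varrho)=\sup_{f\in\mathscr F^+_\sigma(\varrho)}\mathbf P_f(\phi=0).$$
All limits are taken as $\varepsilon\to0$.

The results involve three exponents:
$$c=\frac{1-1/r}{2s+1-1/p},\qquad a=2sc,\qquad b=\frac1r-\frac cp.\tag{2.3}$$
They satisfy $a+b+c=1$, and by (2.2) all three are positive.

### 2.2. Known smoothness

The following benchmark is needed to measure the price of adaptation. Put
$$\varrho_\sigma(\varepsilon)=M^c\varepsilon^{1-c}.$$

**THEOREM 2.1.** *Fix $\sigma$ as in Section 2.1.*

(i) *If $\varrho'(\varepsilon)=o(\varrho_\sigma(\varepsilon))$, then $\alpha(\phi_\varepsilon)+\beta^+_\sigma(\phi_\varepsilon,\varrho'(\varepsilon))\ge1-o(1)$ for any tests $\phi_\varepsilon$.*

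(ii) *For $\alpha,\beta\in(0,1)$ there are a constant $C$ and tests $\phi_\varepsilon$ such that $\alpha(\phi_\varepsilon)\le\alpha$ and $\beta^+_\sigma(\phi_\varepsilon,C\varrho_\sigma(\varepsilon))\le\beta$ for all small $\varepsilon$.*

For $r=2$ one has $1-c=4s''/(4s''+1)$ with $s''=s+1/4-1/(2p)$. Thus for $p\le2$ the rate is the same as for signals of arbitrary sign.

### 2.3. Unknown smoothness

Now $\sigma$ is known only to lie in a range $\mathscr T$, which may depend on $\varepsilon$.

**DEFINITION 2.1.** The range $\mathscr T$ is *regular* if the following conditions hold, with sets and bounds that do not depend on $\varepsilon$.

- The pairs $(s,1/p)$ lie in a compact subset of $(0,m]\times[0,1]$ on which (2.2) holds.
- Either $q=\infty$ throughout $\mathscr T$, or $s$ is bounded away from $m$.
- The radii satisfy $M_*\le M\le\varepsilon^{-1}$ for some $M_*>0$.

It is *nontrivial* if, for small $\varepsilon$, it contains a set of one of the following two forms:

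(A) $\{(s,p,q,M):s_*\le s\le s^*\}$, with $p,q,M$ and $s_*<s^*$ fixed;

(B) $\{(s,p,q,M):1\le M\le\varepsilon^{-\kappa_0}\}$, with $s,p,q$ and $\kappa_0>0$ fixed.

Case (A) is the notion used by Spokoiny (1996). Case (B) allows us to treat a single Sobolev order.

To define the sharp constant, consider finite families $G=(g_1,\dots,g_n)$ of nonzero, nonnegative functions in $C_c^\infty(\mathbb R)$. Put
$$\|G\|_p=\Big(\sum_w\|g_w\|_p^p\Big)^{1/p},\qquad [G]=\max_w\|g_w\|_2,$$
with a maximum in place of the sum when $p=\infty$. Define $\omega_m(G,t)_p$ and $|G|_{s,p,q}$ by (2.1), with differences acting on each member. Let
$$Q(G)=\frac{\|G\|_r}{[G]^a\,\|G\|_1^b\,|G|_{s,p,q}^c},\qquad K=K(s,p,q)=\sup_GQ(G).\tag{2.4}$$
By (2.3), $Q(G)$ does not change if all members are multiplied, or dilated, by a common factor. Lemma 4.4 shows that $K$ is bounded away from zero and infinity on a regular range.

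For $u>0$, define
$$z_\varepsilon=\sqrt{\ln\ln\ln\varepsilon^{-2}},\qquad \varrho^*_\sigma(\varepsilon,u)=K\,(z_\varepsilon\varepsilon)^a(u\varepsilon)^bM^c=Ku^bz_\varepsilon^a\,\varrho_\sigma(\varepsilon).\tag{2.5}$$

**THEOREM 2.2.** *Let $\mathscr T$ be regular and nontrivial. For every $u>0$ and any tests $\phi_\varepsilon$,*
$$\sup_{\sigma\in\mathscr T}\beta^+_\sigma\big(\phi_\varepsilon,\varrho^*_\sigma(\varepsilon,u)\big)\ge\Phi\big(\chi_{\alpha(\phi_\varepsilon)}-u\big)-o(1).$$

**THEOREM 2.3.** *For $\alpha\in(0,1)$, the test $\phi^*_\varepsilon$ of Section 3.3 depends only on $\alpha$ and $\varepsilon$, and $\alpha(\phi^*_\varepsilon)\le\alpha$ for small $\varepsilon$. For every regular $\mathscr T$ and every $u>0$,*
$$\sup_{\sigma\in\mathscr T}\beta^+_\sigma\big(\phi^*_\varepsilon,\varrho^*_\sigma(\varepsilon,u)\big)\le\Phi(\chi_\alpha-u)+o(1).$$

Hence, on a regular nontrivial range,
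$$\inf_{\alpha(\phi)\le\alpha}\ \sup_{\sigma\in\mathscr T}\beta^+_\sigma\big(\phi,\varrho^*_\sigma(\varepsilon,u)\big)\longrightarrow\Phi(\chi_\alpha-u).\tag{2.6}$$

For $r=2$, the radius (2.5) is of order $\varrho_\sigma(\varepsilon t_\varepsilon)$ with $t_\varepsilon=(\ln\ln\ln\varepsilon^{-2})^{s/(4s+1-2/p)}$. Taking $u$ small in Theorem 2.2 and large in Theorem 2.3 gives the following.

**COROLLARY 2.1.** *Let $r=2$, let $\mathscr T$ be regular and nontrivial with $p=2$ throughout, and put $t_\varepsilon=(\ln\ln\ln\varepsilon^{-2})^{1/4}$. Any prescribed positive error probabilities are attainable adaptively at the radii $C\varrho_\sigma(\varepsilon t_\varepsilon)$, for a suitable $C$. If $t'_\varepsilon=o(t_\varepsilon)$, then for every $C$ and any tests $\phi_\varepsilon$,*
$$\alpha(\phi_\varepsilon)+\sup_{\sigma\in\mathscr T}\beta^+_\sigma\big(\phi_\varepsilon,C\varrho_\sigma(\varepsilon t'_\varepsilon)\big)\ge1-o(1).$$

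**REMARK 2.1.** For signals of arbitrary sign, both adaptive errors tend to zero once the separation constant is large enough; see Spokoiny (1996), Theorem 2.4. In contrast, the limit (2.6) is positive for every $u$.

**REMARK 2.2.** The statistician need not be sure of the sign. Spokoiny's adaptive test has size $o(1)$. Rejecting when either it or $\phi^*_\varepsilon$ rejects therefore keeps the asymptotic level $\alpha$ and the power guarantees of both.

### 2.4. Explicit constants

**THEOREM 2.4.** *If $p=\infty$, or if $s=m$ and $q=\infty$, the supremum in (2.4) may be restricted to single functions. For $r=2$ and $m=1$,*
$$K(1,2,\infty)=\Big(\frac{27}{16\pi^2}\Big)^{1/10},\qquad K(1,\infty,\infty)=\Big(\frac23\Big)^{1/3}.$$

The first value gives (1.1). The second is the constant for Lipschitz classes. The extremal shapes are $(1+\cos x)\mathbf 1(|x|\le\pi)$ and $(1-|x|)_+$, respectively.

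## 3. Test procedure

The test combines the total mass $X(1)$ with counts of large local averages.

### 3.1. Counting statistics

For $j\ge1$ and $1\le i\le2^j$, let
$$Y_{j,i}=\varepsilon^{-1}2^{j/2}\big(X(i2^{-j})-X((i-1)2^{-j})\big)=\mu_{j,i}+\xi_{j,i},$$
where $\mu_{j,i}=\mathbf E_fY_{j,i}$. For fixed $j$, the $\xi_{j,i}$ are independent standard normal variables.

Let $\iota=(j,d,\nu,\tau)$ consist of integers with $d\ge1$, $0\le\nu<d$ and $\tau\ge1$. Its *blocks* are the sets $B=\{\nu+id+1,\dots,\nu+(i+1)d\}$, $i\ge0$, contained in $\{1,\dots,2^j\}$. Write $Y_B$ and $\mu_B$ for the corresponding vectors, and put
$$S_\iota=\#\{B:\|Y_B\|>\tau\},$$
where the norm is Euclidean. Let $\Psi_d(\tau)$ be the probability that a standard normal vector in $\mathbb R^d$ has norm greater than $\tau$.

Given an initial level $j_0$ and nondecreasing weights $x_j\ge1$, $j\ge j_0$, set
$$x_\iota=x_j+d+\tau,\qquad T_\iota=\sqrt{2^{j+1}\Psi_d(\tau)x_\iota}+x_\iota.$$
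The *counting test* $\psi$ rejects if, for some $j\ge j_0$,
$$\max_iY_{j,i}>2\sqrt j\qquad\text{or}\qquad S_\iota-\mathbf E_0S_\iota>T_\iota\ \text{ for some }d,\nu,\tau.\tag{3.1}$$

### 3.2. A test for known smoothness

For $z\ge1$ and $u>0$, define the width $h_\sigma$ and the level $J$ by
$$h_\sigma^{\,s+1/2-1/(2p)}=z^{1-1/p}u^{1/p}\,\varepsilon/M,\qquad h_\sigma/2<2^{-J}\le h_\sigma.\tag{3.2}$$
For Theorem 2.1(ii), take $z=1$ and $u>0$ with $\Phi(\chi_{\alpha/2}-u)\le\beta$. Use $\psi$ with
$$j_0=J,\qquad x_j=\max\{3/\beta,\ln(8/\alpha)\}+j-J.$$
Reject if $\psi=1$ or $X(1)>\varepsilon\chi_{\alpha/2}$.

### 3.3. The adaptive test

Use $\psi$ with
$$j_0=\lceil\ln\ln\varepsilon^{-2}\rceil,\qquad x_j=2\ln j.\tag{3.3}$$
Put $\alpha_\varepsilon=\alpha-\sum_{j\ge j_0}(j^{-2}+e^{-j})$, so that $\alpha_\varepsilon\to\alpha$. For small $\varepsilon$ define
$$\phi^*_\varepsilon=\max\big\{\psi,\ \mathbf 1(X(1)>\varepsilon\chi_{\alpha_\varepsilon})\big\}.$$

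**REMARK 3.1.** Here is an informal explanation of the third logarithm. Let the signal consist of $k$ bumps of width $h$, each with $L_2$-norm $y\varepsilon$. A test tuned to this width has a signal-to-noise ratio of about $k\sqrt h\,e^{y^2/2}$. Since the width is unknown, this ratio must exceed about $\sqrt{\ln\ln\varepsilon^{-2}}$.

Bumps with random signs can exploit this margin by increasing $k$. Nonnegative bumps cannot, because $X(1)/\varepsilon$ has mean of order $k\sqrt h\,y$, and this one statistic serves all widths. They can only increase $y$, until $e^{y^2}$ is about $\ln\ln\varepsilon^{-2}$. The total mass is thus limited to $u\varepsilon$ and the norm of each bump to $z_\varepsilon\varepsilon$. This leads to (2.4).

## 4. Proofs

Unless stated otherwise, constants $C$ and terms $o(1)$ are uniform over the regular range $\mathscr T$ and over the functions considered. They may depend on $m$, $r$ and $u$.

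### 4.1. Proof of Theorem 2.3

We first describe the signals that the counting test can miss. Call $f$ *quiet* if, for all $j\ge j_0$ and all $d,\nu,\tau$,
$$\max_i\mu_{j,i}\le3\sqrt j\qquad\text{and}\qquad \Gamma_\iota:=\mathbf E_fS_\iota-\mathbf E_0S_\iota\le2T_\iota.$$
This is a deterministic property of $f$.

**LEMMA 4.1.** *One has $\alpha(\psi)\le\sum_{j\ge j_0}(e^{-x_j}+e^{-j})$. If $f$ is not quiet, then $\mathbf P_f(\psi=0)\le\max\{e^{-j_0/2},3/x_{j_0}\}$.*

*Proof.* Under $\mathbf P_0$, the variable $S_\iota$ is binomial with variance at most $2^j\Psi_d(\tau)$. Bernstein's inequality gives $\mathbf P_0(S_\iota-\mathbf E_0S_\iota>T_\iota)\le e^{-x_\iota}$. Moreover, $\sum_{d,\tau\ge1}de^{-d-\tau}<1$. The first event in (3.1) has probability at most $2^je^{-2j}\le e^{-j}$. This proves the bound on the size.

If some $\mu_{j,i}>3\sqrt j$, then $\mathbf P_f(\psi=0)\le e^{-j/2}$. If some $\Gamma_\iota>2T_\iota$, Chebyshev's inequality and $\operatorname{Var}_fS_\iota\le\mathbf E_fS_\iota$ give
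$$\mathbf P_f(\psi=0)\le\frac{4(2^j\Psi_d(\tau)+\Gamma_\iota)}{\Gamma_\iota^2}\le\frac1{2x_\iota}+\frac2{x_\iota}.\qquad\square$$

In particular, $\alpha(\phi^*_\varepsilon)\le\alpha$.

**LEMMA 4.2.** *Let $f$ be quiet.*

(i) *For all $j\ge j_0$ and $y\ge2$,*
$$\#\{i:\mu_{j,i}\ge y\}\le Cx_j2^{j/2}e^{-y^2/40}.$$

(ii) *Use the weights (3.3), put $z=z_\varepsilon$ and fix $\delta>0$. Suppose $j\asymp\ln\varepsilon^{-1}$ and $d\le z$. Then, for small $\varepsilon$ and every $\nu$,*
$$\#\{B:\|\mu_B\|\ge(1+\delta)z\}\le2^{j/2}e^{-\delta z^2/2}.$$

*Proof.* A noncentral chi-square variable is stochastically larger than a central one. Hence every block contributes a nonnegative amount to $\Gamma_\iota$.

(i) We may assume $y\le3\sqrt j$, since otherwise the set is empty. Take $d=1$ and $\tau=\lfloor y\rfloor$. Then $\Psi_1(\tau)\le e^{-\tau^2/2}\le1/4$, so each index in the set contributes at least $1/4$. The number of these indices is therefore at most
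$$8T_\iota\le8x_j(2+\tau)\big(2^{(j+1)/2}e^{-\tau^2/4}+1\big).$$
Since $\tau^2\le9j$, we have $1\le2^{j/2}e^{-\tau^2/30}$. The assertion follows.

(ii) Take $y=(1+\delta)z$ and $\tau=\lceil2y\rceil$. Gaussian concentration gives
$$\Psi_d(\tau)\le e^{-(\tau-\sqrt d)^2/2}=e^{-2y^2+o(z^2)}.$$
If $\|\mu_B\|\ge y$, projection on the direction of $\mu_B$ gives
$$\mathbf P_f(\|Y_B\|>\tau)\ge1-\Phi(\tau-y)=e^{-y^2/2+o(z^2)}.$$
Also $x_\iota\le Ce^{z^2}$. The number of these blocks is thus at most
$$2T_\iota\,e^{y^2/2+o(z^2)}\le2^{j/2}e^{(z^2-y^2)/2+o(z^2)}+e^{Cz^2}.$$
Finally, $(y^2-z^2)/2\ge\delta z^2$ and $z^2=o(j)$. $\square$

Next we convert such information into norm bounds. We use two classical facts from DeVore and Lorentz (1993), Chapter 6, Theorem 2.4, and Chapter 2, Theorem 8.1. Let $F\in L_p$ be defined on an interval of length at least one, with $F$ continuous if $p=\infty$, and let $0<t\le1$. First, there is a function $F_t$ such that
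$$\|F-F_t\|_p+t^m\|F_t^{(m)}\|_p\le C\omega_m(F,t)_p.\tag{4.1}$$
Second, Marchaud's inequality holds:
$$\omega_n(F,t)_p\le Ct^n\Big(\|F\|_p+\int_t^1\frac{\omega_m(F,v)_p}{v^{n+1}}\,dv\Big),\qquad1\le n<m.\tag{4.2}$$
Both constants depend only on $m$. Note also that monotonicity of $\omega_m$ gives $\omega_m(F,t)_p\le(et)^s|F|$.

Fix $R>\max(r,2)$ such that $2s+1-R/p$ is positive and bounded away from zero on $\mathscr T$. Let $A_l$ denote averaging over the dyadic cells of length $2^{-l}$, and put $H_l=(50R(l+1)2^l)^{1/2}$.

**LEMMA 4.3.** *Let $F\ge0$ be defined on an interval with integer endpoints. Suppose that $\|F\|_1\le k$, that $\omega_m(F,t)_p\le(et)^sk^{1/p}$ for $t\le1$, and that*
$$\int(A_lF)^R\,\mathbf 1(A_lF>H_l)\le C_02^{-l}k,\qquad l\ge0.\tag{4.3}$$
*Then there are $\gamma>0$ and $C$, the latter depending on $C_0$, such that*
$$\|F\|_v^v\le Ck\quad(1\le v\le R),\qquad\|F-A_lF\|_2^2\le C2^{-\gamma l}k\quad(l\ge0).\tag{4.4}$$

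*Proof.* Let $\Pi_l$ be the cellwise orthogonal projection on polynomials of degree less than $m$. Its kernel is bounded by $C2^l$ on each cell. Hence it is bounded on every $L_p$, and $|\Pi_lF|\le CA_lF$ pointwise because $F\ge0$. By (4.1) and Taylor's formula on each cell,
$$\|F-\Pi_lF\|_p\le C2^{-ls}k^{1/p}.$$
Put $U_l=\Pi_{l+1}F-\Pi_lF$. Since $A_{l+1}F\le2A_lF$, we have
$$|U_l|\le CA_lF\ \text{ pointwise},\qquad\|U_l\|_1\le Ck,\qquad\|U_l\|_p\le C2^{-ls}k^{1/p}.$$

If $p\le R$, split the integral according to whether $A_lF\le H_l$. This gives
$$\|U_l\|_R^R\le C\big(H_l^{R-p}2^{-lsp}+2^{-l}\big)k\le C\big((l+1)^{R/2}2^{-lp(2s+1-R/p)/2}+2^{-l}\big)k.$$
If $p>R$, interpolation between $L_1$ and $L_p$ gives $\|U_l\|_R\le C2^{-ls/2}k^{1/R}$. In both cases $\|U_l\|_R\le C2^{-\gamma_0l}k^{1/R}$ for some $\gamma_0>0$.

By (4.3) with $l=0$, also $\|\Pi_0F\|_R^R\le C(H_0^{R-1}+C_0)k$. Summing over $l$, we get
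$$\|F\|_R\le Ck^{1/R},\qquad\|F-\Pi_lF\|_R\le C2^{-\gamma_0l}k^{1/R}.$$
Interpolation with $L_1$ gives the first part of (4.4), and also $\|F-\Pi_lF\|_2\le C2^{-\gamma_0l/2}k^{1/2}$.

Finally, let $l'=\lfloor l/2\rfloor$. Poincaré's inequality and equivalence of norms on polynomials give $\|(I-A_l)\Pi_{l'}F\|_2\le C2^{l'-l}\|F\|_2$. Hence
$$\|F-A_lF\|_2\le\|F-\Pi_{l'}F\|_2+C2^{l'-l}k^{1/2},$$
which proves the second part. $\square$

**LEMMA 4.4.** *On $\mathscr T$ one has $C^{-1}\le K\le C$. Moreover,*
$$\|G\|_r\le K[G]^a\|G\|_1^b|G|^c\tag{4.5}$$
*for every finite family of nonnegative, compactly supported functions in $L_2\cap L_r\cap L_p$.*

*Proof.* One fixed smooth function gives the lower bound on $K$.

For the upper bound, use the invariances of $Q$ to arrange that $[G]=1$ and $|G|=k^{1/p}$, where $k=\|G\|_1$. This is possible because a dilation by $h$ that preserves $L_2$-norms multiplies $|G|/\|G\|_1^{1/p}$ by $h^{-(s+1/2-1/(2p))}$. Place translates of the members in one long interval, with gaps longer than $m$, and call their sum $F$. Then $\omega_m(F,t)_p\le\omega_m(G,t)_p$ for $t\le1$, and $A_lF\le2^{l/2}\le H_l$. Lemma 4.3 applies, so $Q(G)=k^{-1/r}\|F\|_r\le C$.

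Convolution with a smooth, compactly supported probability density increases none of the three factors on the right of (4.5). Letting the density concentrate at zero extends (4.5) to nonsmooth families. $\square$

We now rescale the signal. For $z\ge1$ and $h>0$, put
$$F(x)=\frac{h^{1/2}f(hx)}{z\varepsilon},\qquad0\le x\le1/h.$$
Then
$$\|f\|_v=z\varepsilon h^{1/v-1/2}\|F\|_v,\qquad|f|=z\varepsilon h^{1/p-1/2-s}|F|.\tag{4.6}$$
Take $h=2^{-J}$ from (3.2), and set
$$k=uh^{-1/2}/z,\qquad\vartheta=(h/h_\sigma)^{s+1/2-1/(2p)}\in[2^{-m-1},1].$$
The conditions $\|f\|_1\le u\varepsilon$ and $|f|\le M$ become
$$\|F\|_1\le k,\qquad|F|\le\vartheta k^{1/p}.\tag{4.7}$$
Substitution of (3.2) and (2.3) in (4.6) also gives
$$\|f\|_r=\vartheta^{-c}k^{-1/r}\|F\|_r\,(z\varepsilon)^a(u\varepsilon)^bM^c.\tag{4.8}$$

**LEMMA 4.5.** *Suppose $J\ge j_0$ and $x_{J+l}\le C(l+1)e^{z^2}$ for all $l\ge0$. If $f\ge0$ is quiet, $\|f\|_1\le u\varepsilon$ and $|f|\le M$, then $F$ satisfies (4.4).*

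*Proof.* By (4.7), only (4.3) needs checking. Integrating the bound of Lemma 4.2(i) gives
$$\sum_i\mu_{j,i}^R\,\mathbf 1(\mu_{j,i}>y)\le Cx_j2^{j/2}e^{-y^2/50},\qquad y\ge2.$$
On the $i$th cell, $A_lF=2^{l/2}\mu_{J+l,i}/z$. Apply the last bound with $j=J+l$ and $y^2=50R(l+1)z^2\ge50R(l+z^2)$. Since $2^{J/2}=zk/u$, the left side of (4.3) is at most
$$C(l+1)2^{l(R-1)/2}e^{-Rl}\cdot z^{1-R}e^{(1-R)z^2}\,k\le C2^{-l}k.\qquad\square$$

Together with (4.8), this already gives the correct order of the radius. To obtain the constant, we cut $F$ into pieces to which (4.5) applies.

**LEMMA 4.6.** *Let $F\ge0$ satisfy (4.7). Let $V_i\subset[0,1/h]$ be nonoverlapping intervals of a common length $L$, with $\|F\|_{L_2(V_i)}\le2$. Fix $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$, and let $\zeta_i$ be its copy on $V_i$ under the affine change of variable. Then, for large $L$, the family $G=(\zeta_iF)_i$ satisfies*
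$$|G|\le|F|+C_\zeta\big(L^{-1/2}+L^{-s/2}\big)k^{1/p}.$$

*Proof.* In this proof constants may depend on $\zeta$. Let $V_i'$ be the union of the unit cells contained in $V_i$, and let $V'=\bigcup_iV_i'$. On $V'$ we have $A_0F\le2$. Since $\|A_0F\|_1\le k$, the properties of $\Pi_0$ noted above give
$$\|F\|_{L_p(V')}\le\|F-\Pi_0F\|_p+C\|A_0F\|_{L_p(V')}\le Ck^{1/p}.\tag{4.9}$$

Let $\Omega_n(t)$ be the $\ell_p$-norm over $i$ of the numbers $\omega_n(F|_{V_i'},t)_p$, with $\Omega_0=\|F\|_{L_p(V')}$. Restricting the function $F_t$ of (4.1) to each $V_i'$ shows that $\Omega_m(t)\le Ct^sk^{1/p}$ for $t\le1$. Apply (4.2) on each $V_i'$ and use Minkowski's inequality. For $0\le n<m$ and $t\le1$ we obtain
$$t^{m-n}\Omega_n(t)\le Ck^{1/p}t^m\Big(1+\int_t^1v^{s-m}\,dv\Big)\le Ck^{1/p}t^{s+\gamma_1},\tag{4.10}$$
where $\gamma_1=\min(m-s,1/2)$.

Now use the Leibniz formula
$$\Delta_v^m(\zeta_iF)(x)=\sum_{n=0}^m\binom mn\Delta_v^n\zeta_i(x)\,\Delta_v^{m-n}F(x+nv).$$
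For $v\le\sqrt L$ and large $L$, every term vanishes unless $[x,x+mv]\subset V_i'$. The $\zeta_i$ have disjoint supports, and $\|\Delta_v^n\zeta_i\|_\infty\le C(v/L)^n$. Therefore
$$\omega_m(G,t)_p\le\omega_m(F,t)_p+C\sum_{n=1}^m(t/L)^n\,\Omega_{m-n}(t),\qquad t\le\sqrt L.$$
For $t\le1$, the last sum is at most $CL^{-1}t^{s+\gamma_1}k^{1/p}$ by (4.10). For $1<t\le\sqrt L$, it is at most $CL^{-1/2}k^{1/p}$ by (4.9). For $t>\sqrt L$, we use $\omega_m(G,t)_p\le2^m\|G\|_p\le Ck^{1/p}$.

Multiply by $t^{-s}$ and take norms in $L_q(dt/t)$. The norm of $t^{\gamma_1}$ on $(0,1)$ is bounded, because either $q=\infty$ or $\gamma_1$ is bounded away from zero. The assertion follows. $\square$

**LEMMA 4.7.** *Use the weights (3.3) and fix $u>0$. Uniformly over $\sigma\in\mathscr T$ and over quiet $f\ge0$ with $\|f\|_1\le u\varepsilon$ and $|f|\le M$,*
$$\|f\|_r\le(1+o(1))\,\varrho^*_\sigma(\varepsilon,u).$$

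*Proof.* Take $z=z_\varepsilon$. Then $J\asymp\ln\varepsilon^{-1}$, and $k$ grows at least as a positive power of $\varepsilon^{-1}$. Lemma 4.5 applies, so (4.4) holds. By Hölder's inequality and $R>r$,
$$\int_EF^r=o(k)\quad\text{whenever the set }E\text{ has measure }o(k).\tag{4.11}$$

Fix $0<\delta<1/2$, and take $\zeta$ as in Lemma 4.6 with $\zeta=1$ on $[\delta,1-\delta]$. Put
$$l=\lfloor\tfrac12\log_2z\rfloor,\qquad d=4^l\le z,\qquad L=2^l\to\infty.$$
For each shift $\nu$, the blocks of size $d$ at level $J+l$ correspond to consecutive windows $V\subset[0,1/h]$ of length $L$. A block $B$ and its window satisfy $\|A_lF\|_{L_2(V)}=\|\mu_B\|/z$. We discard three parts of $[0,1/h]$.

*The edges of the windows.* Let $E_\nu$ be the set where none of the copies of $\zeta$ on these windows equals one. A point at distance more than $L$ from the endpoints lies in $E_\nu$ for at most $2\delta d+2$ of the $d$ shifts. Average over $\nu$, using (4.4), and use (4.11) near the endpoints. We find a shift with
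$$\int_{E_\nu}F^r\le C\delta k+o(k),$$
where $C$ does not depend on $\delta$. Fix this shift.

*Windows with $\|A_lF\|_{L_2(V)}\ge1+\delta$.* By Lemma 4.2(ii), their total length is at most
$$L\,2^{(J+l)/2}e^{-\delta z^2/2}\le Cz^2e^{-\delta z^2/2}k=o(k).$$
By (4.11), they contribute $o(k)$ to $\int F^r$.

*Other windows with $\|F\|_{L_2(V)}>1+2\delta$.* On each of them, $\|F-A_lF\|_{L_2(V)}\ge(\delta/2)\|F\|_{L_2(V)}$. By (4.4), they contribute at most $C\delta^{-2}2^{-\gamma l}k=o(k)$ to $\int F^2$. Interpolation with $L_1$ or $L_R$ shows that they also contribute $o(k)$ to $\int F^r$.

Form the family $G$ of Lemma 4.6 from the remaining windows. Then
$$[G]\le1+2\delta,\qquad\|G\|_1\le k,\qquad|G|\le(\vartheta+o(1))k^{1/p}.$$
Since $b+c/p=1/r$, inequality (4.5) gives
$$\|F\|_r^r\le\|G\|_r^r+C\delta k+o(k)\le\big(K^r(1+2\delta)^{ar}\vartheta^{cr}+C\delta+o(1)\big)k.$$
The numbers $K$ and $\vartheta$ are bounded away from zero, and $\delta$ is arbitrary. The lemma now follows from (4.8). $\square$

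To finish the proof of Theorem 2.3, fix $0<u'<u$. The ratio $\varrho^*_\sigma(\varepsilon,u')/\varrho^*_\sigma(\varepsilon,u)=(u'/u)^b$ is bounded away from one on $\mathscr T$. Apply Lemma 4.7 with $u'$. For small $\varepsilon$, each $f\in\mathscr F_\sigma^+(\varrho^*_\sigma(\varepsilon,u))$ either is not quiet or satisfies $\int f>u'\varepsilon$.

In the first case $\mathbf P_f(\phi^*_\varepsilon=0)=o(1)$ by Lemma 4.1. In the second case
$$\mathbf P_f(\phi^*_\varepsilon=0)\le\mathbf P_f\big(X(1)\le\varepsilon\chi_{\alpha_\varepsilon}\big)\le\Phi(\chi_{\alpha_\varepsilon}-u').$$
Let $\varepsilon\to0$ and then $u'\uparrow u$. $\square$

### 4.2. Proof of Theorem 2.2

We construct a mixture of alternatives that cannot be distinguished from a positive constant signal. Write $\bar{\mathbf P}_u$ for the law of $X$ when $f\equiv u\varepsilon$, and $\bar{\mathbf E}_u$ for the corresponding expectation.

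Fix a smooth family $G=(g_1,\dots,g_n)$ with $[G]=1$. After a translation, its members are supported in $(0,D/2)$ for every sufficiently large $D$. Constants in this subsection may depend on $G$ and $D$.

Let $y\ge1$ and $h=1/(DN)$, where $N$ is a large integer. Divide $[0,1]$ into $N$ equal slots, and put
$$\varphi_{i,w}(t)=yh^{-1/2}g_w\big(t/h-(i-1)D\big),\qquad\varphi_{i,0}=0.$$
Define
$$\kappa=\frac{u}{y\,h^{1/2}\|G\|_1},\qquad\eta=\frac\kappa N.\tag{4.12}$$
In all our applications $\kappa\to\infty$ and $\eta\to0$. The prior $\pi_h$ is the law of
$$f=\varepsilon\sum_{i=1}^N\varphi_{i,w_i},$$
where the $w_i$ are independent, take each of the values $1,\dots,n$ with probability $\eta$, and are zero otherwise. Thus $f\ge0$, each shape occurs $\kappa$ times on average, and $\int f$ has mean $u\varepsilon$. Let $Z_h$ be the density of the mixture $\int\mathbf P_f\,\pi_h(df)$ with respect to $\bar{\mathbf P}_u$.

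**LEMMA 4.8.** (i) *One has $\bar{\mathbf E}_uZ_h^2\le\exp(Cu^2e^{y^2})$, where $C$ depends only on $G$ and $D$.*

(ii) *Let $h<h'$, with the same $G,D,y,u$, and suppose the number $\kappa'$ corresponding to $h'$ is at least one. If $\theta=y^2(h/h')^{1/2}$ is small enough, then $\bar{\mathbf E}_uZ_hZ_{h'}\le e^{C\theta}$.*

*Proof.* Let $f\sim\pi_h$ and $f'\sim\pi_{h'}$ be independent. Put $\tilde f=f/\varepsilon-u$ and $\tilde f'=f'/\varepsilon-u$. The Gaussian likelihood formula gives
$$\bar{\mathbf E}_uZ_hZ_{h'}=E\exp\langle\tilde f,\tilde f'\rangle.$$

(i) Let $h=h'$. Since $f,f'\ge0$, the scalar product is at most $u^2$ plus $y^2$ times the number of slots occupied in both signals. Therefore
$$\bar{\mathbf E}_uZ_h^2\le e^{u^2}\big(1+n^2\eta^2e^{y^2}\big)^N.$$
It remains to note that $N\eta^2=u^2D/(y^2\|G\|_1^2)$.

(ii) Let $\Sigma$ be the number of occupied slots of $f'$. By (4.12),
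$$\|\tilde f'\|_\infty\le Cy(h')^{-1/2},\qquad\|\tilde f'\|_1\le C(1+\Sigma/\kappa'),$$
and the total variation of $\tilde f'$ is at most $C\Sigma/(h'\kappa')$.

The numbers $\lambda_{i,w}=\langle\varphi_{i,w},\tilde f'\rangle$ satisfy $|\lambda_{i,w}|\le C\theta\le1$. Put $\bar f=\eta\sum_{i,w}\varphi_{i,w}$. Independence of the slots and the inequality $e^\lambda-1\le\lambda+\lambda^2$, valid for $|\lambda|\le1$, give
$$E\big(e^{\langle\tilde f,\tilde f'\rangle}\mid f'\big)\le\exp\Big(\langle\bar f-u,\tilde f'\rangle+\eta\sum_{i,w}\lambda_{i,w}^2\Big).$$

We have $0\le\bar f\le C$, and $\bar f-u$ integrates to zero over each slot of $f$. Its primitive is therefore bounded by $Ch$ and vanishes at $0$ and $1$. Integration by parts yields
$$|\langle\bar f-u,\tilde f'\rangle|\le C(h/h')\,\Sigma/\kappa'.$$
Also,
$$\eta\sum_{i,w}\lambda_{i,w}^2\le C\theta\int\bar f\,|\tilde f'|\le C\theta(1+\Sigma/\kappa').$$
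The conditional expectation is thus at most $\exp\{C\theta(1+\Sigma/\kappa')\}$. Finally, $\Sigma$ is binomial with mean $n\kappa'$, so $Ee^{t\Sigma/\kappa'}\le e^{2nt}$ for $0\le t\le1$. $\square$

Next we match the width to the smoothness class.

**LEMMA 4.9.** *Fix $G$, $u$ and $\delta\in(0,1)$, and let $1\le y\le z_\varepsilon$. Let $D$ be large enough, depending only on $G$, $\delta$ and $\mathscr T$. Then for each $\sigma\in\mathscr T$ there is an admissible width $h=h(\sigma)$ with*
$$\ln\frac1h=\frac{\ln(M/\varepsilon)}{s+1/2-1/(2p)}+O(\ln(2y))\tag{4.13}$$
*such that, with $\pi_h$-probability $1-o(1)$,*
$$|f|\le M,\qquad\|f\|_r\ge(1-\delta)\,Q(G)\,(y\varepsilon)^a(u\varepsilon)^bM^c.$$

*Proof.* With $\kappa$ given by (4.12), solve
$$(1+\delta)\,y\varepsilon h^{1/p-1/2-s}\kappa^{1/p}|G|=M\tag{4.14}$$
for $h$. Since $|G|$ is bounded away from zero and infinity on $\mathscr T$, this gives (4.13). In particular, $\kappa\to\infty$ and $\eta\to0$. Rounding $N=1/(Dh)$ to an integer changes (4.14) by a factor $1+o(1)$.

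By Chebyshev's inequality, with probability $1-o(1)$ each shape occurs $(1+o(1))\kappa$ times. Consider this event, and rescale $f$ as in (4.6) with $z=y$. The function $F$ is a sum of translates of the $g_w$ with gaps at least $D/2$. Hence
$$\|F\|_r=(1+o(1))\kappa^{1/r}\|G\|_r.$$

For $t\le D/(2m)$, the differences of distinct bumps have disjoint supports, so $\omega_m(F,t)_p\le(1+o(1))\kappa^{1/p}\omega_m(G,t)_p$. For larger $t$, use $\omega_m(F,t)_p\le2^m\|F\|_p$. It follows that
$$|F|\le\kappa^{1/p}\big(|G|+C'D^{-s}+o(1)\big),$$
with $C'$ independent of $D$ and $u$. Choose $D$ so that $C'D^{-s}\le\delta|G|/2$ on $\mathscr T$. Then (4.6) and (4.14) give $|f|\le M$ for small $\varepsilon$.

Finally, $u\varepsilon=y\varepsilon h^{1/2}\kappa\|G\|_1$. Together with (4.14) and (2.3), this gives
$$(y\varepsilon)^a(u\varepsilon)^bM^c=(1+o(1))(1+\delta)^c\,y\varepsilon h^{1/r-1/2}\kappa^{1/r}\|G\|_1^b|G|^c.$$
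By (4.6), the ratio of $\|f\|_r$ to this quantity is $(1+o(1))(1+\delta)^{-c}Q(G)$. Since $(1+\delta)^{-c}\ge(1+\delta)^{-1}>1-\delta$, the lemma follows. $\square$

We now prove the theorem. Fix $u_1>u$, and choose $\delta>0$ such that $(1-\delta)^3(u_1/u)^b\ge1$ on $\mathscr T$.

We first select a family $G$ with
$$Q(G)\ge(1-\delta)K\tag{4.15}$$
on a nontrivial part of $\mathscr T$. In case (B) this is the definition of $K$.

In case (A), let $\bar K<\infty$ be the supremum of $K$ over $s\in[s_*,s^*]$. Choose $G$ and $s_0$ such that $Q(G)>(1-\delta)\bar K$ at $s_0$. By Hölder's inequality, $s\mapsto\ln|G|_{s,p,q}$ is a finite convex function on $[s_*,s^*]$, and so it is upper semicontinuous. Thus $Q(G)$ is lower semicontinuous in $s$, and (4.15) holds on a fixed subinterval of positive length. In both cases, normalize $G$ so that $[G]=1$.

Put
$$y=(1-\delta)z_\varepsilon,\qquad\ell=\big\lfloor\sqrt{\ln\varepsilon^{-2}}\big\rfloor.$$
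Choose $\sigma_1,\dots,\sigma_\ell\in\mathscr T$ as follows. In case (A), the values of $s$ are equally spaced across the subinterval just found. In case (B), the values of $\ln M$ are equally spaced across $[0,\kappa_0\ln\varepsilon^{-1}]$.

Apply Lemma 4.9 with $u_1$ in place of $u$, and write $h_i=h(\sigma_i)$. By (4.15), the choice of $\delta$ and $a\le1$,
$$\min_i\pi_{h_i}\big(\mathscr F^+_{\sigma_i}(\varrho^*_{\sigma_i}(\varepsilon,u))\big)\to1.\tag{4.16}$$

By (4.13), $|\ln(h_i/h_{i'})|\ge\ell/C$ for $i\ne i'$. The quantity $\theta$ of Lemma 4.8(ii) therefore tends to zero uniformly over pairs. Moreover,
$$e^{y^2}=(\ln\ln\varepsilon^{-2})^{(1-\delta)^2}=o(\ln\ell).$$
For $Z=\ell^{-1}\sum_iZ_{h_i}$, Lemma 4.8 now gives
$$\bar{\mathbf E}_{u_1}Z^2\le\ell^{-1}e^{o(\ln\ell)}+e^{o(1)}=1+o(1).$$
Since $Z$ has mean one, $\bar{\mathbf E}_{u_1}|Z-1|\to0$. Using (4.16), we obtain
$$\sup_{\sigma\in\mathscr T}\beta^+_\sigma\big(\phi_\varepsilon,\varrho^*_\sigma(\varepsilon,u)\big)\ge\bar{\mathbf E}_{u_1}\big[Z\,\mathbf 1(\phi_\varepsilon=0)\big]-o(1)\ge\bar{\mathbf P}_{u_1}(\phi_\varepsilon=0)-o(1).$$
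By the Neyman–Pearson lemma,
$$\bar{\mathbf P}_{u_1}(\phi_\varepsilon=0)\ge\Phi(\chi_{\alpha(\phi_\varepsilon)}-u_1)\ge\Phi(\chi_{\alpha(\phi_\varepsilon)}-u)-(u_1-u).$$
As $u_1>u$ is arbitrary, the theorem is proved. $\square$

### 4.3. Proof of Theorem 2.1

A single fixed $\sigma$ is a regular range for small $\varepsilon$, so the preceding lemmas apply.

(i) Fix $G$, and take $y=1$ and $\delta=1/2$ in Lemma 4.9. For every fixed $u>0$, the prior gives probability $1-o(1)$ to $\mathscr F^+_\sigma(\varrho'(\varepsilon))$. By Lemma 4.8(i), the mixture is within $(e^{Cu^2}-1)^{1/2}$ of $\bar{\mathbf P}_u$ in total variation, with $C$ independent of $u$. The law $\bar{\mathbf P}_u$ is within $u$ of $\mathbf P_0$. The sum of the two errors is therefore at least $1-u-(e^{Cu^2}-1)^{1/2}-o(1)$. Let $u\downarrow0$.

(ii) Use the test of Section 3.2. By Lemma 4.1, its size is at most $3\alpha/4+o(1)$. For small $\varepsilon$, its error of the second kind is at most $\beta$ if $f$ is not quiet or if $\int f>u\varepsilon$. For all other $f\ge0$ with $|f|\le M$, Lemma 4.5 with $z=1$ and (4.8) give $\|f\|_r\le C\varrho_\sigma(\varepsilon)$. $\square$

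### 4.4. Proof of Theorem 2.4

Let $K_1$ be the supremum of $Q$ over single functions. For any family $G$,
$$\|G\|_r^r\le K_1^r[G]^{ar}\sum_w\|g_w\|_1^{br}|g_w|^{cr}.$$
If $p=\infty$, then $br=1$ and $|g_w|\le|G|$. If $s=m$, $q=\infty$ and $p<\infty$, then
$$|G|^p=\sum_w\|g_w^{(m)}\|_p^p=\sum_w|g_w|^p,$$
and Hölder's inequality applies because $br+cr/p=1$. In both cases the sum is at most $\|G\|_1^{br}|G|^{cr}$. Hence $K=K_1$.

Now let $r=2$, $m=s=1$ and $q=\infty$. For $p=2$ we have $(a,b,c)=(2/5,2/5,1/5)$, so
$$K^{10}=\sup_g\frac{\|g\|_2^6}{\|g\|_1^4\,\|g'\|_2^2}.$$
The sharp Nash inequality on the line states that this ratio is at most $27/(16\pi^2)$; see Sz.-Nagy (1941) and Carlen and Loss (1993). Equality holds for the nonnegative function $(1+\cos x)\mathbf 1(|x|\le\pi)$, and its mollifications approach this value.

For $p=\infty$ we have $(a,b,c)=(1/3,1/2,1/6)$, so
$$K^6=\sup_g\frac{\|g\|_2^4}{\|g\|_1^3\,\|g'\|_\infty}.$$
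Let $\|g'\|_\infty=1$. Put $I(y)=\int(g-y)_+$, and let $\lambda(y)$ be the measure of $\{g>y\}$. The Lipschitz condition gives $I(y)\le\lambda(y)^2/4$. Hence $I'=-\lambda\le-2\sqrt I$ almost everywhere, and $\sqrt{I(y)}\le(\|g\|_1^{1/2}-y)_+$. It follows that
$$\|g\|_2^2=2\int_0^\infty I(y)\,dy\le\tfrac23\|g\|_1^{3/2}.$$
Equality holds for $(1-|x|)_+$, and its mollifications approach equality. Thus $K^6=4/9$. $\square$
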